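# NUMERICAL RANK IN NONLINEAR LEAST SQUARES PROBLEMS: HOW LARGE MUST THE GAP BE?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study residuals in $N$ parameters whose Jacobian has numerical rank $k$ on a sufficiently large neighborhood of the unit ball: its norm is at most $\kappa$, its projection onto one fixed $k$-dimensional subspace has $k$ singular values at least 1, and its $(k+1)$st singular value is at most $\epsilon$. We show that on the unit ball such a residual is within $2\kappa^2((30\kappa)^{2N}\epsilon)^{1/(k+1)}$ of one that depends on only $k$ combinations of the parameters. Two families of examples limit any improvement. First, no exponent larger than $1/(k+1)$ is valid for all $\kappa$. Second, for $\kappa\ge10^5$, $k\le N/2$, and large $N$, the distance can be of order one although $\epsilon=\kappa^{-cN}$, where $c>0$ is absolute. In both families the Levenberg–Marquardt method, with truncated singular value decomposition or with subset selection, can stop at a correspondingly large residual although the unit ball contains an exact fit.

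**Key words.** nonlinear least squares, numerical rank, Levenberg–Marquardt algorithm, subset selection, rank theorem

**AMS subject classifications.** 15A18, 26B10, 65H10, 65K10

## 1. Introduction.

This paper asks how far the theory of rank-deficient nonlinear least squares problems extends to problems that are only numerically rank-deficient. In a linear problem, discarding singular values below $\epsilon$ changes the residual on the unit ball by at most $\epsilon$, in any dimension. We show that for nonlinear problems both the rate and the independence of dimension fail, even when the numerical rank is well defined at every point. We also prove upper bounds of matching order.

The question comes from the work of Ipsen, Kelley, and Pope [9]. Their convergence theory for the Levenberg–Marquardt method assumes that the model depends on its $N$ parameters only through $k$ functions of them. In their applications this structure is a working hypothesis, and in their experiments $k$ is read off from the singular values of a Jacobian [9, section 2.2 and (4.5)]. We examine what such a test can certify when it is passed everywhere.

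### 1.1. The problem.

We wish to minimize $f(p)=\frac12\|R(p)\|^2$, where $R$ maps an open set $\Omega\subset\mathbb R^N$ into $\mathbb R^M$. Norms are Euclidean, $J$ is the Jacobian of $R$, and $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values. We write $D(x,r)$ for a closed ball and $D=D(0,1)$.

The structure assumed in [9] is

$$R(p)=\tilde R(B(p)),\qquad B(p)\in\mathbb R^k. \tag{1.1}$$

We measure the distance from this structure by

$$E_k(R)=\inf_{\tilde R,\hat B}\ \sup_{p\in D}\|R(p)-\tilde R(\hat B(p))\|, \tag{1.2}$$

where $\hat B:D\to\mathbb R^k$ is continuous and $\tilde R$ is arbitrary. The problem is to bound $E_k(R)$, and the residual at which a rank-$k$ iteration stops, in terms of $\sigma_{k+1}(J)$.

Classical convergence results assume that the rank is exactly constant [1], and the local perturbation theory in [15] starts from an exactly rank-deficient problem. Bigoni, Marzouk, Prieur, and Zahm [2, Proposition 2.9] bound a mean square version of (1.2). They assume a bound on the Poincaré constants of the level sets of $B$, and Nouy and Pasco [12] explain how difficult that assumption is to verify. Without a lower bound on $\sigma_k$, small rank says little about the image: Kaufman [10] maps a cube onto a square with rank at most one. David and Schul [4] prove that Lipschitz maps of small two-dimensional mapping content are close to maps that factor through a tree. This corresponds to $k=1$, and their compactness proof gives no rate.

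We know of no earlier rate for (1.2) that uses only bounds on first derivatives, and of no earlier lower bound on the gap that is needed.

### 1.2. Overview.

Our hypotheses are those in the abstract, and they are stated precisely in Assumption 2.1. Let $\gamma$ be the Lipschitz constant of $J$, and set

$$A=(30\kappa)^{2N},\qquad \Delta=2\kappa^2\min\left\{(A\epsilon)^{1/(k+1)},\ A\epsilon(1+2\kappa\gamma)^k\right\}. \tag{1.3}$$

In section 2 we prove that $E_k(R)\le\Delta$ when $\Omega\supset D(0,7\kappa^2)$. We also show that a stationary point with small residual is optimal in the unit ball around it, up to a factor 2 and an additive term $2\Delta$.

In section 3 we show that neither of the exponents $1/(k+1)$ and $k$ in (1.3) can be replaced by a better one that is valid for all $\kappa$. In section 4 we show that, for $\kappa\ge10^5$, $k\le N/2$, and large $N$, the value of $\epsilon$ below which $E_k(R)<1/12$ is guaranteed is $\kappa^{-\Theta(N)}$. Section 5 shows that the hypothesis of a fixed subspace cannot be dropped. We have not tried to optimize constants.

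## 2. Upper bounds on the effect of truncation.

We state the assumptions in section 2.1. A level set of $B$ may be very long, but section 2.2 shows that some nearby level set contains a short path. From this we derive the bound on $E_k(R)$ in section 2.3, and its consequence for the Levenberg–Marquardt method in section 2.4.

### 2.1. Assumptions.

Throughout, $1\le k<\min(M,N)$, $\kappa\ge1$, and $\epsilon>0$.

*Assumption 2.1.* The set $\Omega$ is open and convex, and $J$ is Lipschitz continuous on $\Omega$ with constant $\gamma$. There is an $M\times k$ matrix $U$ with orthonormal columns such that, with $B=U^TR$, we have for all $p\in\Omega$

$$\sigma_1(J(p))\le\kappa,\qquad \sigma_k(B'(p))\ge1,\qquad \sigma_{k+1}(J(p))\le\epsilon.$$

The unit radius in (1.2) and the lower bound 1 are normalizations. For a ball $D(p_0,\rho)$ and a lower bound $\sigma$, replace $R$ by $R(p_0+\rho p)/(\sigma\rho)$. This replaces $\gamma$ by $\gamma\rho/\sigma$.

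If $\vartheta$ is the largest angle between the range of $U$ and the dominant $k$-dimensional left singular subspace of $J$, then $\sigma_k(B')\ge\sigma_k(J)\cos\vartheta$. Thus the condition on $U$ holds, after scaling, when $\sigma_k(J)$ stays away from zero and $\vartheta$ stays away from $\pi/2$. The right singular vectors may turn freely.

The first lemma is the standard way of moving between level sets of $B$.

LEMMA 2.2. *Let Assumption 2.1 hold. If $v\in\mathbb R^k$ and $D(x,\|v\|)\subset\Omega$, then the initial value problem $\dot p=B'(p)^\dagger v$, $p(0)=x$, has a solution on $[0,1]$. Its endpoint $L(x,v)$ satisfies*

$$B(L(x,v))=B(x)+v,\qquad \|L(x,v)-x\|\le\|v\|,$$

*and, wherever both endpoints are defined,*

$$\|L(x,v)-L(y,w)\|\le e^{2\gamma\|v\|}\left(\|x-y\|+\|v-w\|\right). \tag{2.1}$$

*Proof.* Matrices $X,Y$ of full row rank satisfy

$$X^\dagger-Y^\dagger=X^\dagger(Y-X)Y^\dagger-(I-X^\dagger X)(Y-X)^T(YY^T)^{-1}.$$

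Hence $B'(p)^\dagger$, whose norm is at most 1, has Lipschitz constant $2\gamma$. The solution has speed at most $\|v\|$ and satisfies $\frac{d}{dt}B(p)=v$. Gronwall's inequality gives (2.1). □

The second lemma says that $R$ changes slowly along a level set.

LEMMA 2.3. *Let Assumption 2.1 hold. If a path of length $l$ in $\Omega$ joins $x$ to $y$, and $B$ is constant on it, then $\|R(x)-R(y)\|\le3\kappa\epsilon l$.*

*Proof.* It suffices to show that $a=\|Jw\|\le3\kappa\epsilon$ for every unit vector $w$ with $B'w=0$. If $a>0$, then $e=Jw/a$ is orthogonal to the range of $U$. Since $\sigma_{k+1}(J)\le\epsilon$, there is a unit vector $Uz+te$ with

$$\|(B')^Tz+tJ^Te\|\le\epsilon.$$

The inner product with $w$ gives $|t|a\le\epsilon$. Also $\|z\|\le\epsilon+\kappa|t|$, so that $1\le\|z\|+|t|\le\epsilon+2\kappa|t|$. Multiply by $a$ and use $a\le\kappa$. □

### 2.2. Nearby level sets contain short paths.

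We call a pair $(x,y)$ *admissible* if

$$B(x)=B(y),\qquad r=\|x-y\|>0,\qquad D(x,3\kappa r)\subset\Omega.$$

Moving the segment from $x$ to $y$ into the level set with Lemma 2.2 gives a path of length at most $2\kappa re^{\gamma\kappa r}$. Hence

$$\|R(x)-R(y)\|\le6\kappa^2\epsilon r\,e^{\gamma\kappa r}. \tag{2.2}$$

The next lemma removes the dependence on $\gamma$. Finding short curves from topology and the coarea formula is an idea of Semmes [13], and the projection onto a skeleton is due to Federer and Fleming; see [6, section 4.2]. We use three published results.

- *Browder's theorem* [3]. Let $V\subset\mathbb R^k$ be a closed ball and $T:[0,1]\times V\to V$ continuous. Then $\{(s,w):T(s,w)=w\}$ contains a compact connected set that meets both $s=0$ and $s=1$.
- *The coarea formula* [6, 3.2.11]. Let $Y$ be a finite union of $(k+1)$-dimensional cubes and let $B:Y\to\mathbb R^k$ be $\kappa$-Lipschitz. Then $\int\mathcal H^1(Y\cap B^{-1}(b))\,db\le\kappa^k\mathcal H^{k+1}(Y)$, where $\mathcal H^j$ is Hausdorff measure.
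- *Arcs in continua* [5, Chapter 3]. Any two points of a compact connected set $K\subset\mathbb R^N$ with $\mathcal H^1(K)<\infty$ are joined in $K$ by a path of length at most $\mathcal H^1(K)$.

LEMMA 2.4. *Let Assumption 2.1 hold, let $(x,y)$ be admissible with $r=\|x-y\|$, and let $0<\theta\le1$. There are a vector $v$ with $\|v\|\le\theta r/32$ and a path in $D(x,2\kappa r)$ on which $B=B(x)+v$, such that*

1. *its endpoints $x',y'$ satisfy $\|x'-x\|\le3r/32$ and $\|y'-y\|\le3r/32$;*
2. *its length is at most $Ar\theta^{-k}/32$.*

*Proof.* Let $b=B(x)$ and $z(s)=x+s(y-x)$, so that $\|B(z(s))-b\|\le\kappa r/2$ for $0\le s\le1$. Let $V\subset\mathbb R^k$ be the ball of radius $r/16$ about 0, and define

$$H(s,w)=L\big(z(s),\,b+w-B(z(s))\big),\qquad (s,w)\in[0,1]\times V.$$

By Lemma 2.2 the map $H$ is Lipschitz, its image lies in $D(x,25\kappa r/16)$, and $B(H(s,w))=b+w$. The points $H(0,w)$ and $H(1,w)$ are within $r/16$ of $x$ and $y$, respectively.

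First we replace $H$ by a map into a set of controlled volume. Tile $\mathbb R^N$ by a grid of cubes of diameter $\delta=r/(32\kappa)$, and keep those that meet the image of $H$. They lie in $D(x,2\kappa r)$. Let $Y$ be the union of their $(k+1)$-dimensional faces.

The image of $H$ has $\mathcal H^{k+2}$ measure zero, so it misses an interior point of every face of dimension greater than $k+1$. In each face of dimension $N$, project the image radially from such a point to the boundary. The projection is Lipschitz on the compact image, so we can repeat this in dimensions $N-1,\dots,k+2$. (If $N=k+1$, no projection is needed.) No point leaves a cube that contains it. We obtain a continuous map $\tilde H$ into $Y$ with $\|\tilde H-H\|\le\delta$, and therefore

$$\|B(\tilde H(s,w))-b-w\|\le r/32.$$

Now let $\|v\|\le\theta r/32$. The map

$$T(s,w)=w+v+b-B(\tilde H(s,w))$$

takes values in $V$. Apply $\tilde H$ to the set provided by Browder's theorem. The result is a compact connected subset of $Y\cap B^{-1}(b+v)$ that contains points within $r/16+\delta\le3r/32$ of $x$ and of $y$.

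It remains to choose $v$. The volume $\omega_j$ of the unit ball in $\mathbb R^j$ satisfies $(2/\sqrt j)^j\le\omega_j\le(2\pi e/j)^{j/2}$. Hence the number of cubes that we kept is at most

$$\omega_N\left(2\kappa r\sqrt N/\delta\right)^N\le(265\kappa^2)^N.$$

A cube has $3^N$ faces in all, so $\mathcal H^{k+1}(Y)\le A(\delta/\sqrt N)^{k+1}$. The vector $v$ ranges over a ball of radius $\theta\kappa\delta$. By the coarea formula, some $v$ in this ball satisfies

$$\mathcal H^1\big(Y\cap B^{-1}(b+v)\big)\le\frac{\kappa^kA(\delta/\sqrt N)^{k+1}}{\omega_k(\theta\kappa\delta)^k}\le A\delta\theta^{-k}\le\frac{Ar\theta^{-k}}{32}.$$

The connected set for this $v$ contains the required path. □

### 2.3. The residual almost factors.

The path in Lemma 2.4 misses $x$ and $y$ by a fixed fraction of their distance. The two remaining gaps are smaller instances of the same problem, and we can absorb them.

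THEOREM 2.5. *Let Assumption 2.1 hold. If $(x,y)$ is admissible and $r=\|x-y\|$, then*

$$\|R(x)-R(y)\|\le\kappa r\min\left\{(A\epsilon)^{1/(k+1)},\ A\epsilon(1+\gamma r)^k\right\}.$$

*Proof.* Fix $r_0>0$. Let $\lambda\le\kappa$ be the supremum of $\|R(x)-R(y)\|/\|x-y\|$ over all admissible pairs at distance at most $r_0$. Take such a pair, at distance $r$, apply Lemma 2.4, and set

$$x''=L(x',-v),\qquad y''=L(y',-v).$$

These points lie on the level set of $x$ and $y$, within $r/8$ of $x$ and $y$, respectively. Each of the pairs $(x,x'')$ and $(y,y'')$ is admissible or consists of equal points. Hence

$$\|R(x)-R(y)\|\le\lambda r/4+\|R(x'')-R(y'')\|. \tag{2.3}$$

For the first bound we go from $x''$ to $x'$, follow the path, and return to $y''$. Lemma 2.3 gives

$$\|R(x'')-R(y'')\|\le\frac{\kappa r}{32}\left(2\theta+3A\epsilon\theta^{-k}\right).$$

If $A\epsilon\le1$, choose $\theta=(A\epsilon)^{1/(k+1)}$. Dividing (2.3) by $r$ and taking the supremum gives $\frac34\lambda\le\frac5{32}\kappa(A\epsilon)^{1/(k+1)}$. If $A\epsilon>1$, the first bound follows from $\lambda\le\kappa$.

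For the second bound choose $\theta=1/(1+\gamma r)$. By (2.1) the map $L(\cdot,-v)$ has Lipschitz constant at most $e^{1/16}<2$ on the path. It therefore carries the path to one that joins $x''$ to $y''$ in a level set and has length at most $Ar(1+\gamma r)^k/16$. Lemma 2.3 and (2.3) give $\frac34\lambda\le\frac3{16}\kappa A\epsilon(1+\gamma r_0)^k$. Finally, take $r_0$ to be the distance of the given pair. □

COROLLARY 2.6. *Let Assumption 2.1 hold with $\Omega\supset D(0,7\kappa^2)$. There is a Lipschitz map $\tilde R$, defined for $\|b-B(0)\|\le\kappa$, such that $U^T\tilde R(b)=b$ and*

$$\|R(p)-\tilde R(B(p))\|\le\Delta\qquad\text{for all }p\in D.$$

*In particular, $E_k(R)\le\Delta$.*

*Proof.* Set $\tilde R(b)=R(L(0,b-B(0)))$. For $p\in D$ the point $q=L(0,B(p)-B(0))$ satisfies $B(q)=B(p)$ and $\|p-q\|\le2\kappa$. Either $p=q$, or $(p,q)$ is admissible and Theorem 2.5 applies. □

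In fixed dimension, then, the exponential in (2.2) can be replaced by a polynomial of degree $k$. The dependence on $\gamma$ disappears altogether if we accept a $(k+1)$st root.

### 2.4. Stationary points are almost optimal.

Suppose that an iteration has stopped, and take its last iterate as the origin. We describe this point by a number $\zeta$ with

$$\|J(0)^TR(0)\|\le\zeta\|R(0)\|. \tag{2.4}$$

If the Levenberg–Marquardt step from the rank-$k$ truncated singular value decomposition (SVD) vanishes, then (2.4) holds with $\zeta=\epsilon$. Suppose instead that the step vanishes for the columns $J_1$ selected from $J(0)$ by the strong rank revealing QR algorithm with parameter 1. Then (2.4) holds with $\zeta=\epsilon\sqrt{1+k(N-k)}$, because this number bounds $\|(I-J_1J_1^\dagger)J(0)\|$ by [7].

COROLLARY 2.7. *Let the assumptions of Corollary 2.6 and (2.4) hold. Then*

$$\big(1-2\zeta-2\gamma\|R(0)\|\big)\,\|R(0)\|\le\min_D\|R\|+\Delta.$$

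*In particular, if $\zeta+\gamma\|R(0)\|\le1/4$, then $\|R(0)\|\le2\min_D\|R\|+2\Delta$.*

*Proof.* We may assume that $\varrho=\|R(0)\|>0$. Let $p$ minimize $\|R\|$ on $D$, and let $q=L(0,B(p)-B(0))$. Then $\|q\|\le2\varrho$, and $\|R(q)\|\le\|R(p)\|+\Delta$ by the preceding proof. Taylor's theorem gives

$$\|R(q)\|\ge R(0)^TR(q)/\varrho\ge\varrho-\zeta\|q\|-\frac\gamma2\|q\|^2\ge\varrho(1-2\zeta-2\gamma\varrho).\qquad\square$$

The condition on $\gamma\|R(0)\|$ is a small residual condition of the kind used in [9, Theorem 2.2].

## 3. The exponents cannot be improved.

Our lower bounds on $E_k$ rest on a familiar consequence of the Borsuk–Ulam theorem; compare [11]. We regard $\mathbb R^{k+1}$ as a coordinate subspace of $\mathbb R^M$.

LEMMA 3.1. *Let $K\subset\mathbb R^{k+1}$ be a closed ball of radius $a$. If there is a continuous $h:K\to D$ with $\|R(h(z))-z\|\le a/2$ on $K$, then $E_k(R)\ge a/2$.*

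*Proof.* For any continuous $\hat B:D\to\mathbb R^k$ there are antipodal points $z,z'\in\partial K$ with $\hat B(h(z))=\hat B(h(z'))$. Since $\|R(h(z))-R(h(z'))\|\ge a$, every value of $\tilde R$ is at distance at least $a/2$ from one of these two residuals. □

The theorem below shows that the exponents in Corollaries 2.6 and 2.7 are optimal. Its proof threads one level set through a self-similar family of cubes. The staircase function along this level set is modeled on Whitney's example [14], and the recursion resembles Kaufman's [10]. The additional requirement here is that the first $k$ singular values stay bounded above and below at every scale.

THEOREM 3.2. *Let $1\le k<N$ and $0<\xi<1$. There are a constant $\kappa=\kappa(k,\xi)$ and $C^\infty$ maps $R_j:\mathbb R^N\to\mathbb R^N$ that satisfy Assumption 2.1 on $\mathbb R^N$ with constants $\kappa$, $\epsilon_j\to0$, and $\gamma_j\to\infty$, such that*

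1. *$R_j$ is affine of rank $k$ near 0, the origin is a local minimizer of $\|R_j\|$, and $\gamma_j\|R_j(0)\|\le1/4$;*
2. *$R_j$ has a zero in $D$;*
3. *both $\|R_j(0)\|$ and $E_k(R_j)$ are at least*
$$\max\left\{\epsilon_j^{1/(k+1-\xi)},\ \epsilon_j(1+\gamma_j)^{k-\xi}\right\}.$$

*Proof.* We may assume $N=k+1$, since we can add unused parameters and zero components. Write $x=(t,y)\in\mathbb R\times\mathbb R^k$ and $Q=[-1,1]^{k+1}$. For an integer $n$ set

$$m=n^{k+1},\qquad r=\frac1{2n},\qquad \lambda=\frac1{2m},\qquad d=\frac{\log m}{\log(1/r)}.$$

Fix $n$ so large that $d>k+1-\xi$. Below, $c$ and $C$ are positive constants that depend only on $k$ and $n$.

*The first level.* Choose $m$ disjoint cubes $S_i(Q)$, and also $m$ disjoint boxes $T_i(Q)$, in the interior of $Q$, where

$$S_i(x)=c_i+rx,\qquad T_i(t,y)=(t_i+\lambda t,\ ry).$$

There is a $C^\infty$ diffeomorphism $\Psi_1$ of $\mathbb R^{k+1}$ that is the identity outside a compact subset of the interior of $Q$ and equals $T_iS_i^{-1}$ on each $S_i(Q)$. Indeed, since $k+1\ge2$, the centers $c_i$ can be moved smoothly to the centers $(t_i,0)$ inside $Q$ without collisions. Shrink the cubes until they can follow this motion, move them, and expand them affinely to the boxes. The isotopy extension theorem [8, Chapter 8] extends this motion to a compactly supported isotopy of the interior of $Q$.

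*The recursion.* Define $\Psi_{j+1}=T_i\Psi_jS_i^{-1}$ on $S_i(Q)$, and $\Psi_{j+1}=\Psi_1$ elsewhere. By induction, $\Psi_j$ is a diffeomorphism that is the identity outside a compact subset of the interior of $Q$. Write $\Psi_j=(\tau_j,B_j)$, where $B_j$ has $k$ components. On $S_i(Q)$ we have

$$B_{j+1}'(x)=B_j'(S_i^{-1}x).$$

Thus every value of $B_j'$ is a value of $B_1'$, and

$$c\le\sigma_k(B_j')\le\sigma_1(B_j')\le C,\qquad \|B_j''\|\le Cr^{-j}. \tag{3.1}$$

For a word $I=(i_1,\dots,i_j)$ let $S_I=S_{i_1}\cdots S_{i_j}$ and $T_I=T_{i_1}\cdots T_{i_j}$. Then $\Psi_j=T_IS_I^{-1}$ on $S_I(Q)$, and

$$T_I(Q)=[t_I-\lambda^j,t_I+\lambda^j]\times[-r^j,r^j]^k,$$

where the $m^j$ intervals are disjoint and lie in $(-1,1)$.

*The last component.* Let $\phi$ be smooth and nondecreasing, equal to 0 on $(-\infty,-\frac12]$ and to 1 on $[\frac12,\infty)$. Let $\chi$ be smooth, compactly supported in $(-1,1)^k$, and equal to 1 on $[-\frac12,\frac12]^k$. For $0<\beta\le1$ define

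$$g(t)=m^{-j}\sum_I\phi\left(\frac{t-t_I}{\lambda^j}\right),\qquad G=\beta r^j\chi(r^{-j}B_j)\,g(\tau_j),\qquad R_j=(B_j,\ G-\beta r^j).$$

Consider a point $x$ for which $r^{-j}B_j(x)$ is in the support of $\chi$. Either $g(\tau_j)$ is constant near $x$, or $\Psi_j(x)$ is interior to some $T_I(Q)$. In the second case $x$ is interior to $S_I(Q)$, where

$$g(\tau_j(x))=\text{const}+m^{-j}\phi\big((S_I^{-1}x)_1\big).$$

In both cases the first and second derivatives of $g(\tau_j)$ at $x$ are bounded by $Cm^{-j}r^{-j}$ and $Cm^{-j}r^{-2j}$. Therefore, everywhere,

$$\nabla G=\beta g(\tau_j)(B_j')^T\nabla\chi(r^{-j}B_j)+e,\qquad \|e\|\le Cm^{-j}.$$

Without $e$ the Jacobian of $R_j$ would have rank $k$. Together with (3.1) this gives

$$\sigma_1(R_j')\le C,\qquad \sigma_{k+1}(R_j')\le Cm^{-j}=Cr^{jd},\qquad \|R_j''\|\le Cr^{-j}. \tag{3.2}$$

*The lower bounds.* For $t<-1$ we have $R_j(t,y)=(y,-\beta r^j)$. Hence $(-2,0)$ is a local minimizer with residual norm $\beta r^j$, whereas $R_j(2,0)=0$.

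For $|t|\le1$ and $\|y\|\le r^j/2$ we have

$$R_j(\Psi_j^{-1}(t,y))=\big(y,\ \beta r^j(g(t)-1)\big).$$

The function $\tilde g(t)=\frac34g(t)+\frac18(t+1)$ is a homeomorphism of $[-1,1]$ onto $[0,1]$, and $|\tilde g-g|\le\frac14$. On the ball of radius $a=\beta r^j/2$ about $(0,-a)$, define

$$h(y,w)=\Psi_j^{-1}\big(\tilde g^{-1}(1+w/(2a)),\ y\big)\in Q.$$

Then $\|R_j(h(z))-z\|\le a/2$.

Finally, translate $(-2,0)$ to the origin, and rescale the variables so that $Q$ and $(2,0)$ lie in $D$. Multiply $R_j$ by a constant so that the Jacobian of its first $k$ components has $\sigma_k\ge1$. These operations change only $c$ and $C$. By (3.2), Assumption 2.1 holds with $\epsilon_j=Cr^{jd}$ and $\gamma_j=Cr^{-j}$.

Fix $\beta$, independently of $j$, so that $\gamma_j\|R_j(0)\|\le1/4$. Both $\|R_j(0)\|$ and, by Lemma 3.1, $E_k(R_j)$ are at least $c\beta r^j$. Since $d>k+1-\xi$, the two quantities in part 3 are $o(r^j)$. We discard finitely many $j$. □

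Near the origin these problems have exactly the form (1.1), and they are even linear. At the origin the Levenberg–Marquardt step vanishes for every Levenberg parameter, for the truncated SVD, and for every choice of columns. Yet the ratio of the final residual to the largest discarded singular value anywhere in $\mathbb R^N$ tends to infinity. Hence the theory in [9] does not extend to numerical rank $k$ with a loss of $\mathcal O(\sigma_{k+1})$ that is uniform in $\gamma$, even for small residuals.

The constant $\kappa$ in Theorem 3.2 depends on $\xi$. We do not determine the best exponent for a given $\kappa$.

## 4. The gap must grow exponentially with the dimension.

The factor $A$ in (1.3) comes from counting cubes. We now show that a factor of this kind is necessary. Section 4.1 constructs an exponentially long curve on the unit sphere, and section 4.2 builds a well-conditioned function whose negative values lie along the cone over this curve. The least squares problem follows in section 4.3.

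### 4.1. A long curve.

For frequencies $\nu_1,\dots,\nu_d\in[1,2]$ let

$$\Gamma(t)=d^{-1/2}(\cos\nu_1t,\sin\nu_1t,\dots,\cos\nu_dt,\sin\nu_dt)\in\mathbb R^{2d}.$$

Then

$$\|\Gamma\|=1,\qquad\|\Gamma'\|\le2,\qquad\|\Gamma''\|\le4,\qquad-\Gamma^T\Gamma''\ge1. \tag{4.1}$$

The distance $\|\Gamma(t)-\Gamma(t')\|$ depends only on $|t-t'|$, and it is strictly increasing for $0\le|t-t'|\le\pi/2$.

LEMMA 4.1. *Let $0<s\le1/56$ and $\ell=s(32s)^{-d}$. The frequencies can be chosen so that $\|\Gamma(t)-\Gamma(t')\|>5s$ whenever $\pi/2\le|t-t'|\le\ell$.*

*Proof.* Choose them independently and uniformly. Fix $t\ge\pi/2$, and let $\theta_i\in[-\pi,\pi)$ be the residue of $\nu_it$ modulo $2\pi$. Each $\theta_i$ has density at most $1/(2\pi)+1/t<0.8$. Since $2|\sin(\theta_i/2)|\ge2|\theta_i|/\pi$, the event $\|\Gamma(t)-\Gamma(0)\|\le6s$ implies $\|\theta\|\le3\pi s\sqrt d$. Its probability is at most

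$$\left(0.8\cdot3\pi s\sqrt{2\pi e}\right)^d<(32s)^d.$$

The interval $[\pi/2,\ell]$ has an $s/2$-net of at most $\ell/s$ points. With positive probability the event occurs at none of them. Now use $\|\Gamma'\|\le2$. □

### 4.2. A function without critical points.

Fix such a curve. For $x\in\mathbb R^{2d}$ and $c_0>0$ define

$$F(x,t)=(1-s^2)\|x\|-\Gamma(t)^Tx+c(t),\qquad c(t)=c_0e^{2t/s^2},\qquad b(x)=\min_{0\le t\le\ell}F(x,t).$$

The function $b$ is 2-Lipschitz. For $x\ne0$ and $u=x/\|x\|$ we have

$$F(x,t)=\|x\|\left(\tfrac12\|\Gamma(t)-u\|^2-s^2\right)+c(t). \tag{4.2}$$

The term $c(t)$ shortens the relevant part of the curve as $x$ approaches the origin. This prevents a critical point at the vertex of the cone.

LEMMA 4.2. *For every $c_0>0$ the following hold.*

1. *Each $x\in\mathbb R^{2d}$ has a neighborhood and a unit vector $e$ such that $e^T\nabla b\ge s^2/2$ almost everywhere in the neighborhood.*
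2. *On the open set $W=\{b<-s^2/8\}$ the minimizer $t(x)$ is unique. It is 32-Lipschitz on every ball contained in $W$.*

*Proof.* If $t>0$ minimizes $F(x,\cdot)$, then $\partial_tF(x,t)\le0$. Hence $c'(t)\le2\|x\|$, that is,

$$c(t)\le s^2\|x\|. \tag{4.3}$$

For $x\ne0$, it follows from (4.2) and (4.3) that any two minimizers $t,t'$ satisfy

$$\left|\,\|\Gamma(t)-u\|^2-\|\Gamma(t')-u\|^2\right|\le2s^2. \tag{4.4}$$

From (4.1) we also have

$$\partial_t^2F(x,t)\ge(1-28s)\|x\|\ge\|x\|/2\qquad\text{whenever }\|\Gamma(t)-u\|\le7s. \tag{4.5}$$

At a point $x\neq0$ where $b$ is differentiable, $\nabla b=(1-s^2)u-\Gamma(t)$ for any minimizer $t$. Moreover, as $x'\to x$, the minimizers for $x'$ approach the set of minimizers for $x$. For part 1 we distinguish three cases.

Suppose that $x=0$. By (4.3), $t=0$ is the only minimizer near $x$. We take $e=-\Gamma(0)$.

Suppose that $x\ne0$ and every minimizer satisfies $\|\Gamma(t)-u\|\ge2s$. Then

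$$u^T\big((1-s^2)u-\Gamma(t)\big)=\tfrac12\|\Gamma(t)-u\|^2-s^2\ge s^2$$

for every minimizer, and we take $e=u$.

Suppose finally that $x\ne0$ and some minimizer $t$ satisfies $\|\Gamma(t)-u\|<2s$. Any other minimizer $t'$ has $\|\Gamma(t')-u\|<3s$ by (4.4), so $|t-t'|<\pi/2$ by Lemma 4.1. Between $t$ and $t'$ the curve then stays within $5s$ of $\Gamma(t)$, and hence within $7s$ of $u$. By (4.5), $F(x,\cdot)$ is strictly convex there, so $t'=t$. The vector $(1-s^2)u-\Gamma(t)$ has norm at least $s^2$, and we take $e$ in its direction.

For part 2 let $x\in W$. By (4.2), $\|x\|>1/8$ and the last case applies. Thus $t(x)$ is unique and continuous on $W$. Let $x'$ be close to $x$, and write $t=t(x)$, $t'=t(x')$. The optimality conditions are

$$\partial_tF(x,t)(t'-t)\ge0\ge\partial_tF(x',t')(t'-t).$$

With (4.5) they give

$$\frac{\|x\|}2(t'-t)^2\le\big(\partial_tF(x,t')-\partial_tF(x',t')\big)(t'-t)\le2\|x-x'\|\,|t'-t|.$$

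So $|t'-t|\le32\|x-x'\|$ for all $x'$ near $x$. This bound at every point of $W$ implies the same bound along segments in $W$. □

### 4.3. The least squares problem.

We now add a component that records the position along the curve. It changes by 1 from one end to the other, but only at the rate $\mathcal O(1/\ell)$ along level sets.

THEOREM 4.3. *Let $\kappa\ge10^5$, let $\Omega\subset\mathbb R^N$ be any open ball of finite radius that contains $D$, and suppose that*

$$\epsilon=3100\left(\frac{14000}{\kappa}\right)^{(N-k-2)/4}\le1. \tag{4.6}$$

*There is a $C^\infty$ map $R:\mathbb R^N\to\mathbb R^N$ that satisfies Assumption 2.1 on $\Omega$ with $\kappa$, $\epsilon$, and some $\gamma<\infty$, such that*

1. *$R$ has the form (1.1) near 0, the origin is a local minimizer of $\|R\|$, and $\|R(0)\|=1/3$;*
2. *$R$ has a zero in $D$;*
3. *$E_k(R)\ge1/12$.*

*Proof.* Take $s=\sqrt{13/\kappa}<1/56$ and $d=\lfloor(N-k+1)/2\rfloor$. Then

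$$96/\ell=3072\,(13312/\kappa)^{(d-1)/2}\le\epsilon.$$

Extend $t(x)$ by zero outside $W$. Let $b_\mu$ and $t_\mu$ be the convolutions of $b$ and $t$ with a smooth probability density supported in $D(0,\mu)$, and set $P=2b_\mu/s^2$. On any prescribed bounded set, part 1 of Lemma 4.2 and compactness give

$$1\le\|\nabla P\|\le4/s^2 \tag{4.7}$$

for all sufficiently small $\mu$. If $\mu<s^2/32$ and $P(x)\le-1/2$, then $D(x,\mu)\subset W$, and hence $\|\nabla t_\mu(x)\|\le32$.

Choose smooth functions $\psi,\phi:\mathbb R\to[0,1]$ with derivatives bounded by 3. Let $\psi=1$ on $(-\infty,-1]$ and $\psi=0$ on $[-\frac12,\infty)$. Let $\phi=0$ on $(-\infty,\frac14]$ and $\phi=1$ on $[\frac34,\infty)$, with $\phi$ strictly increasing in between. Set

$$G=\psi(P)\,\phi(t_\mu/\ell),\qquad R_0(x,z)=\left(z,\ P(x)+\tfrac32,\ G(x)-1\right),\qquad z\in\mathbb R^{k-1}.$$

Then

$$\nabla G=\psi'(P)\phi(t_\mu/\ell)\nabla P+e,\qquad\|e\|\le96/\ell\le\epsilon.$$

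Wherever (4.7) holds, the Jacobian of the first $k$ components of $R_0$ has $\sigma_k\ge1$, and

$$\sigma_1(R_0')\le4\sqrt{10}/s^2+1\le\kappa,\qquad\sigma_{k+1}(R_0')\le\epsilon.$$

Next consider $x=\rho\Gamma(t)$ with $\frac12\le\rho\le1$ and $0\le t\le\ell$. For small $c_0$ this point lies in $W$, and (4.2) gives

$$0\le b(x)+s^2\rho\le c(\ell),\qquad \tfrac\rho2\|\Gamma(t(x))-\Gamma(t)\|^2\le c(\ell).$$

The curve $\Gamma$ is injective on $[0,\ell]$. By taking first $c_0$ and then $\mu$ small, we can therefore make

$$(P,\ t_\mu,\ G)(\rho\Gamma(t))\quad\text{uniformly as close as we wish to}\quad\big(-2\rho,\ t,\ \phi(t/\ell)\big). \tag{4.8}$$

By the intermediate value theorem there are points $x_0=\rho_0\Gamma(0)$ and $x_1=\rho_1\Gamma(\ell)$, with $\rho_0,\rho_1\in[\frac12,1]$, at which $P=-3/2$. By (4.8), $t_\mu<\ell/4$ at $x_0$ and $t_\mu>3\ell/4$ at $x_1$. Thus $G=0$ near $x_0$ and $G(x_1)=1$. Define

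$$R(p)=\tfrac13R_0\big((x_0,0)+3p\big),$$

with an unused parameter and zero components added as needed. Since $\|x_0\|\le1$, the bounded set on which we need (4.7) can be prescribed in advance. This proves Assumption 2.1 and parts 1 and 2.

For part 3 let $(z,w_1,w_2)$ range over the ball of radius $\frac12$ about $(0,0,-\frac12)$. Map it to $(\rho\Gamma(t),z)$, where

$$\rho=\tfrac34-\tfrac12w_1,\qquad t=\ell\,\phi^{-1}(w_2+1)\in[\ell/4,\,3\ell/4].$$

This point is within distance 3 of $(x_0,0)$. By (4.8) we may assume that its image under $R_0$ is within $\frac14$ of $(z,w_1,w_2)$. After scaling, Lemma 3.1 applies with $a=1/6$. □

In these examples $\gamma$ is large, as it must be by (2.2) when $\kappa$ is fixed and $N\to\infty$. Unlike in Theorem 3.2, we do not claim that $\gamma\|R(0)\|$ is small.

Combining the upper and lower bounds answers the question in the title.

COROLLARY 4.4. *Let $\epsilon_*(N,k,\kappa)$ be the supremum of those $\epsilon$ for which Assumption 2.1, with $\Omega\supset D(0,7\kappa^2)$ and any finite $\gamma$, implies $E_k(R)<1/12$. There are absolute constants $c,C,N_0>0$ such that*

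$$\kappa^{-CN}\le\epsilon_*(N,k,\kappa)\le\kappa^{-cN}\qquad\text{for }\kappa\ge10^5,\quad N\ge N_0,\quad1\le k\le N/2.$$

*Proof.* Corollary 2.6 gives $\epsilon_*\ge(30\kappa)^{-2N}(24\kappa^2)^{-(k+1)}$. For $\kappa\ge10^5$ we have $14000/\kappa\le\kappa^{-1/6}$. Hence (4.6) holds for large $N$, and Theorem 4.3 gives $\epsilon_*\le3100\,\kappa^{-(N-4)/48}$. □

Thus a singular value threshold that certifies (1.1) to a fixed accuracy, without information on second derivatives, must resolve on the order of $N\log\kappa$ digits of the Jacobian.

## 5. The fixed subspace cannot be dropped.

If the condition on $U^TJ$ is weakened to $\sigma_k(J)\ge1$, then no gap is large enough, even for two parameters.

THEOREM 5.1. *There is an absolute constant $\kappa$ with the following property. For every $\epsilon>0$ and every bounded $\Omega\subset\mathbb R^2$, there is a $C^\infty$ map $R:\mathbb R^2\to\mathbb R^4$ with $1\le\sigma_1(J)\le\kappa$ and $\sigma_2(J)\le\epsilon$ on $\Omega$, and with $E_1(R)\ge1/6$.*

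*Proof.* The function $h(x,y)=\arctan y-x^2$ has no critical points. Let $\phi:\mathbb R\to[0,1]$ be smooth, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$. For $\lambda>0$ set

$$R_0=\left(\phi(h+1),\ \operatorname{sign}(x)\,\phi(-h-2),\ \frac{2\cos\lambda h}{\lambda\|\nabla h\|},\ \frac{2\sin\lambda h}{\lambda\|\nabla h\|}\right).$$

This map is smooth because $h>-2$ near the line $x=0$. The first two components vary only where $h\ge-3$, and $\nabla h$ is bounded there. Hence on any bounded set

$$R_0'=w\,\frac{\nabla h^T}{\|\nabla h\|}+\mathcal O(1/\lambda),\qquad2\le\|w\|\le C,$$

where $C$ is absolute. For large $\lambda$ the map $R(p)=R_0(3p)/3$ has the required singular values.

Consider the three segments from $o=(0,-2)$ to $(0,0)$, $(2,-2)$, and $(-2,-2)$. They lie in $D(0,3)$. The first two components of $R_0$ map them into the segments from $(0,0)$ to $(1,0)$, $(0,1)$, and $(0,-1)$, with endpoints going to endpoints.

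Let $\hat B$ be continuous and real valued. Its values at two of the three outer endpoints lie on the same closed side of $\hat B(o)$. By the intermediate value theorem, the value at one of these endpoints is also attained on the segment that leads to the other. The residuals $R_0$ at these two points differ by at least 1. Hence $\tilde R\circ\hat B$ has an error of at least $1/2$ for $R_0$, and $E_1(R)\ge1/6$. □
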